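# The Price of Uncoupling: Tight Limits of Similarity Transfer in Multi-Label Hashing

Claude

*Autonomous unpublished manuscript*

Deep Uncoupled Discrete Hashing (DUDH) saves training time by comparing queries and database images with a third set, the similarity-transfer set, rather than with each other. Its objective uses the similarity columns of the transfer images but not their identities. In this article, we determine the best worst-case mean average precision (MAP) of methods restricted in this way. On data with $L$ labels and at most $r$ labels per image on average, it is $\Theta(\max\{1/r,L^{-1/3}\})$. For $L\ge r^3$ and $r\to\infty$, it is $(1+o(1))/r$. The impossibility result holds for every loss, code length, and transfer-set size. The matching methods output rankings and need not produce short codes. We also construct datasets that defeat the DUDH objective itself. With unrestricted network outputs, balanced samples, and suitable code lengths, every global minimizer ranks all dissimilar images ahead of all similar images whose label sets differ from the query's. On the same data, every minimizer of the coupled asymmetric loss is nearly perfect. The smallest example has 96 labels and uses 76 bits.

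CCS Concepts: • **Information systems** → **Image search**

Additional Key Words and Phrases: Deep hashing, similarity transfer, minimax bounds, generalized quadrangles

## 1 INTRODUCTION

Supervised hashing represents images by binary codes so that a Hamming ranking returns similar images first. On multi-label benchmarks, two images count as similar when they share a label. Asymmetric Deep Supervised Hashing (ADSH) [9] fits this relation between a query set and the whole database, which becomes expensive as the database grows.

Wu, Dai, Li, and Wang [17] reduce this cost with DUDH. They sample a similarity-transfer set, give it free codes, and fit both the query codes and the database codes to those. Similarity between a query and a database image is then expected to follow from their relations to the transfer images. The method is accurate and fast in their experiments. They also observe that multi-label data need a larger transfer set than single-label data.

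For single-label data, the transfer principle is sound because similarity is an equivalence relation. Sharing one of several labels is not transitive, however. This raises the question of how much accuracy a larger transfer set, a longer code, a better loss, or a better solver could guarantee.

We call a method *uncoupled* if it sees which images are similar to each transfer image, but not which image the transfer image is. The DUDH objective uses only this supervision. Our contributions are as follows:

- We construct labelings with $r=q+1$ labels per image, for any prime power $q$, on which every uncoupled method has expected MAP at most $1/r+O(r^{-2}\log r)$. This holds even if the entire database is the transfer set.
- We prove that the construction is optimal. A randomized ranking achieves expected MAP at least $1/r$ on every dataset, and $L/\varepsilon^3$ random transfer images suffice for $(1-8\varepsilon)/r$. A second ranking, which uses the entire database, achieves $\Omega(L^{-1/3})$.
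- We solve the DUDH objective exactly on a family of datasets, assuming unrestricted network outputs, balanced samples, and suitable code lengths. All its minimizers reverse the desired ranking, apart from images with the query's own label set. The reversal persists for almost all comparisons when the samples are large and random and the code is sufficiently long.

Section 2 reviews related works. Section 3 gives the model, constructions, and theorems. Section 4 works out the smallest instances, and Section 5 concludes. The main proofs are in the appendix.

## 2 RELATED WORKS

**Asymmetric hashing.** Neyshabur et al. [11] proved that using two code maps can shorten codes exponentially. ADSH [9] learns the database codes directly and trains a network only for queries. DUDH [17] adds the transfer set. Its Theorem 3.1 bounds the objective value of one update of the transfer codes, but does not relate that value to retrieval. We know of no earlier minimax bound on the retrieval accuracy of similarity transfer.

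**Neighborhood reconstruction.** An uncoupled method observes a multiset of closed neighborhoods in the similarity graph. Recovering a graph from such a multiset is a classical problem that goes back to a question of Sós [2]. Hammack and Mullican [7] describe when two graphs have the same neighborhoods, and Borgwardt et al. [3] study reconstruction of $C_4$-free graphs. The connection between graphs and polarities of a design is also classical [15]. These works concern exact reconstruction. We determine how well the edges can be *ranked* when the graph is covered by few cliques.

**Common-neighbor prediction.** One of our scores is the resource-allocation index of Zhou, Lü, and Zhang [18]. Common-neighbor heuristics have been analyzed under latent geometric models [16], whereas our guarantees hold for every labeling. We randomize the index by the order-sampling rule of Ohlsson [12], also known as priority sampling [5]. It is known that having similar neighborhoods differs from being adjacent [8, 10], and that embeddings must account for negative eigenvalues [14]. Our reversal theorem is an extreme case of this effect, proved for the global minimizers of a discrete objective.

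**Finite geometry.** Our datasets come from the known generalized quadrangles $W(q)$ and $T_2^*(O)$ [1, 6, 13]. The optimal hash codes for the second family are built from its associated two-weight code [4]. The geometries and codes are not new; their consequences for retrieval are our contribution.

## 3 THE LIMITS OF SIMILARITY TRANSFER

### 3.1 Problem Definition

A dataset consists of images $[n]$ and label classes $C_1,\dots,C_L$ whose union is $[n]$. It is an *$(r,L)$-dataset* if $\sum_\ell|C_\ell|\le rn$. Let $N(x)$ be the union of the classes containing $x$, and let $d_x=|N(x)|$. We put $S_{xy}=1$ if $y\in N(x)$ and $S_{xy}=-1$ otherwise. Table 1 collects the notation.

Table 1. Notation

| Symbol | Meaning |
|---|---|
| $n,m,t$ | sizes of the database, query set $\Omega$, and transfer set $\Phi$ |
| $L,r$ | number of labels; bound on the mean number per image |
| $N(x),d_x$ | images similar to $x$, including $x$; their number |
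| $c$ | code length |
| $U,V,W$ | query, database, and transfer codes |
| $P$ | real network outputs, with $U=\operatorname{sign}(P)$ |

A retrieval method returns a ranking of $[n]$ for every query $x\in[n]$. Its average precision is

$$\mathrm{AP}(x)=\frac1{d_x}\sum_{y\in N(x)}\frac{|\{y'\in N(x):\operatorname{rank}(y')\le\operatorname{rank}(y)\}|}{\operatorname{rank}(y)},$$

and MAP is the mean of $\mathrm{AP}(x)$ over the queries.

An **uncoupled method** receives the images, the parameters $r,L$, and the unordered list of sets $N(z)$ for $z\in\Phi$. It is not told which $z$ produced each set. The transfer set $\Phi$ is a uniform random sample or the whole database. The latter is the most informative choice, since the method can subsample it. Computation and randomization are unrestricted. Define

$$M(r,L)=\sup_{\text{uncoupled methods}}\ \inf_{(r,L)\text{-datasets}}\mathbb E\,\mathrm{MAP}.$$

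The model comes from the DUDH objective [17, Equation (6)]:

$$J(P,V,W)=\|VW^T-c\widetilde S\|_F^2+\lambda\|PW^T-c\widehat S\|_F^2+\gamma\|V_\Omega-P\|_F^2. \tag{1}$$

Here $\widetilde S=S_{[n],\Phi}$, $\widehat S=S_{\Omega,\Phi}$, and $V,W$ have entries $\pm1$. A permutation of the similarity columns can be absorbed into the rows of $W$. Hence the set of optimal pairs $(P,V)$ depends only on the unordered columns. The same remains true after changing the entrywise loss, reweighting positive and negative pairs, or restricting $P$ to a network architecture.

The training algorithm of [17] uses the identities of the transfer images in one place, the initialization $W=V_\Phi$. That step is outside the model. Theorem 3.5 therefore treats the minimizers of (1) separately, however they are found.

### 3.2 Overview

**Theorem 3.1.** *For all $r\ge1$ and $L\ge1$,*

$$M(r,L)=\Theta\big(\max\{1/r,\ L^{-1/3}\}\big),$$

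*with absolute implied constants. If $L\ge r^3$, then $M(r,L)=(1+o(1))/r$ as $r\to\infty$.*

We derive this theorem from one construction and two ranking methods.

### 3.3 Labelings That Transfer Cannot Distinguish

We need many labelings that have the same columns but disagree about which pairs are similar. Place equally many images at each point of the projective space $\mathrm{PG}(3,q)$. Choose a nondegenerate alternating form $\omega$ on $\mathbb F_q^4$, and create one label for each line on which $\omega$ vanishes. Then $N(x)$ is the plane $x^\perp$. Whatever $\omega$ is, the list of columns is simply the list of all planes.

**Theorem 3.2.** *Let $q$ be a prime power, $K=q^3+q^2+q+1$, and $b\ge1$ an integer. For any $bK$ images, there is a distribution over labelings with $K$ labels and $q+1$ labels per image under which every uncoupled method satisfies*

$$\mathbb E\,\mathrm{MAP}\le\frac1{q+1}+\frac{3+3\ln q}{q^2}.$$

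The proof is in Appendix A. The obstacle is the missing identities. With one *identified* transfer image at every point, MAP $1$ is attainable: match the query to the transfer image with the same row, and return that image's column.

### 3.4 Matching Transfer Methods

Let $z_1,\dots,z_t$ be the transfer images, and let $k_x$ be the number of observed sets containing $x$. Define the resource-allocation weights

$$\phi_x(y)=\frac1{k_x}\sum_{j:\ x,y\in N(z_j)}\frac1{|N(z_j)|}, \tag{2}$$

using uniform weights if $k_x=0$. They sum to $1$ over $y$. Draw independent uniform variables $\xi_y\in[0,1]$, and rank images by increasing $\xi_y/\phi_x(y)$. Images of weight zero come last.

**Theorem 3.3.** *On every $(r,L)$-dataset, this method has $\mathbb E\,\mathrm{MAP}\ge1/r$ when $\Phi=[n]$. For $0<\varepsilon<1/8$, it has $\mathbb E\,\mathrm{MAP}\ge(1-8\varepsilon)/r$ when $\Phi$ consists of $t\ge L/\varepsilon^3$ independent uniform images.*

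When images carry many labels, the total number of labels gives a stronger guarantee.

**Theorem 3.4.** *There are an absolute constant $\kappa>0$ and a deterministic uncoupled method, using $\Phi=[n]$, with $\mathrm{MAP}\ge\kappa L^{-1/3}$ on every dataset with $L$ labels.*

The proofs are in Appendices B and C. To see where the exponent comes from, suppose that all neighborhoods have density $p$ and all labels have density $a$. Covering the similar pairs requires $La^2\ge p$. Guessing gives precision $p$, while common neighbors give precision of order at least $a/p\ge(Lp)^{-1/2}$. The two balance at $p=L^{-1/3}$. Most of Appendix C is needed to remove these regularity assumptions without a logarithmic loss.

*Proof of Theorem 3.1.* Theorems 3.3 and 3.4 give the lower bounds on $M$. Put $s=\min\{r,L^{1/3}\}$. If $s<3$, the upper bound follows from $M\le1$. Otherwise, choose a power of two $q\ge2$ with $(s-1)/2\le q\le s-1$. Since $K\le(q+1)^3\le L$, Theorem 3.2 gives $M=O(1/s)$. If $L\ge r^3$, the prime number theorem lets us take a prime $q\le r-1$ with $q=(1-o(1))r$. ∎

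### 3.5 Ranking Reversal by the DUDH Objective

Theorem 3.2 leaves open whether a good initialization could always select a useful minimizer of (1). We now give data on which there is none to select.

Let $q\ge4$ be a power of two. Let $O$ consist of the $q+2$ one-dimensional subspaces of $\mathbb F_q^3$ spanned by

$$(1,s,s^2)\ \ (s\in\mathbb F_q),\qquad(0,1,0),\qquad(0,0,1).$$

This is the regular hyperoval: every two-dimensional subspace contains either zero or two members of $O$ (see, e.g., [13]).

The dataset $\mathcal D_q$ has the same number of images of each *type* $x\in\mathbb F_q^3$. Its labels are the affine lines with direction in $O$. There are $q^2(q+2)$ labels, and each image has $q+2$. Each type is similar to $d=q^2+q-1$ types, including itself.

For $0\le\eta<1$, call a sample *$\eta$-balanced* if each type makes up at least a fraction $(1-\eta)/q^3$ of it. Put

$$\nu=\frac{q(q-1)^2}{2},\qquad c_q=\frac{q^2(\nu+1)}4 .$$

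We model an unrestricted network by letting $P$ range over $[-1,1]^{m\times c}$. Queries in $\Omega\subseteq[n]$ are answered by the Hamming distance between $U=\operatorname{sign}(P)$ and $V$.

**Theorem 3.5.** *Consider $\mathcal D_q$ with any $\lambda>0$ and $\gamma\ge0$.*

*(a) Suppose that $\Omega,\Phi$ are $0$-balanced and $c_q$ divides $c$. At every global minimizer of (1), every query ranks all dissimilar images strictly ahead of all similar images of other types. In particular, $\mathrm{MAP}<2/q$.*

*(b) Under the same assumptions, every global minimizer of the coupled loss $\|PV^T-cS_{\Omega,[n]}\|_F^2$ has $\mathrm{MAP}\ge1-1/d$.*

*(c) Suppose only that $\Omega,\Phi$ are $\eta$-balanced, and let $c$ be arbitrary. Choose uniformly a query, a similar image of another type, and a dissimilar image. At every global minimizer of (1), the dissimilar image is strictly closer with probability at least*

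$$1-7q^{10}(3+2\lambda)\left(q^3/c^2+16\eta\right).$$

The proof is in Appendix D. The loss in (b) is the similarity term of ADSH. For fixed $q$ and uniform random samples, $\eta$ can be taken to tend to zero in probability as $m,t\to\infty$. Thus, for fixed $\lambda$, larger samples and longer codes drive the reversal probability to one.

The proof also identifies the cause. At the optimum in (a), the transfer code of an image is the bitwise complement of its database code. The fitted products $UW^T$ place similar images of other types above dissimilar ones, but retrieval uses $UV^T$, which has the opposite sign.

## 4 WORKED EXAMPLES

The values in this section follow from the proofs. They are not experimental measurements.

### 4.1 Indistinguishable Labelings

For $q=2$, the construction of Section 3.3 has 15 labels and three labels per image. Any image at a point other than the query's is relevant with probability exactly $3/7$, wherever an uncoupled method ranks it. For $q=3$, there are 40 labels and four per image, and the probability is $4/13$.

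### 4.2 Uncoupled vs. Coupled Loss

The dataset $\mathcal D_4$ has 64 types, 96 labels, and six labels per image, and $c_4=76$. Table 2 describes every global minimizer.

Table 2. Hamming Distances and MAP on $\mathcal D_4$ with 76 Bits, One Image per Type, and $\Omega=\Phi=[n]$

| Objective | Same image | 18 other similar images | 45 dissimilar images | MAP |
|---|---|---|---|---|
| DUDH, Equation (1) | 0 | 36 | 24 | 0.225 |
| Coupled loss | 76 | 40 | 52 | 0.963 |

A uniformly random ranking has expected MAP at least $19/64\approx0.297$. The optimal DUDH codes are therefore worse than random, even though they return the query itself first.

## 5 CONCLUSIONS

Without the identities of the transfer images, the best MAP that similarity transfer can guarantee is $\Theta(\max\{1/r,L^{-1/3}\})$. A better guarantee requires more supervision, such as those identities or the labels, or assumptions linking image content to labels. On the hyperoval datasets, under the conditions of Theorem 3.5, even exact minimization of the DUDH objective reverses the ranking.

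These are worst-case results and do not contradict the benchmark results in [17]. We have not analyzed finitely many iterations from the initialization $W=V_\Phi$, nor whether short codes can attain the rankings of Section 3.4.

## APPENDIX

## A PROOF OF THEOREM 3.2

Place $b$ images at each of the $K$ points of $\mathrm{PG}(3,q)$, and choose $\omega$ uniformly among the nondegenerate alternating forms. The labels through a point $x$ are the $q+1$ lines through $x$ in the plane $x^\perp$. Every line has $q+1$ points, so there are $K$ labels. Images at $x$ and $y$ are similar exactly when $y\in x^\perp$.

The map $x\mapsto x^\perp$ is a bijection from points to planes. The full list of columns thus contains each plane $b$ times, and the output of an uncoupled method is independent of $\omega$. It suffices to bound the expected AP of a fixed ranking for a query at a fixed point $x$.

The stabilizer of $x$ in $\mathrm{GL}_4(q)$ preserves the distribution of $\omega$ and is transitive on the $d=q^2+q+1$ planes through $x$. Hence $x^\perp$ is uniform among these planes. There are $bd$ relevant images, and those at $x$ contribute at most $b$ to $bd\cdot\mathrm{AP}$.

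Suppose that the image in position $k$ lies at $y\ne x$. It is relevant with probability $(q+1)/d$. Conditioned on this event, $x^\perp$ is uniform among the $q+1$ planes containing the line $xy$. That line holds $B=b(q+1)$ images, and each image off it is relevant with conditional probability $1/(q+1)$. The conditional expected precision at position $k$ is therefore at most $\min\{1,B/k\}+1/(q+1)$. Summing gives

$$bd\,\mathbb E\,\mathrm{AP}\le b+\frac{q+1}{d}\left(\frac{b(K-1)}{q+1}+B\Big(1+\ln\frac{bK}{B}\Big)\right).$$

We have $K-1=qd$, $bK/B=q^2+1$, and $(q+1)^2/d\le9/7$. Consequently,

$$\mathbb E\,\mathrm{AP}\le\frac qd+\frac{1+\frac97(1+\ln(q^2+1))}{d}\le\frac1{q+1}+\frac{3+3\ln q}{q^2}.\qquad∎$$

## B PROOF OF THEOREM 3.3

Write $\operatorname{hm}(a,b)=2ab/(a+b)$, with $\operatorname{hm}(0,0)=0$. We first analyze the randomized ranking for arbitrary weights.

**Lemma B.1.** *Let $\phi_y\ge0$ sum to $1$, and rank by increasing $T_y=\xi_y/\phi_y$. For every relevant set $N$ of size $d\ge1$,*

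$$\mathbb E\,\mathrm{AP}\ge\frac1d\sum_{y,y'\in N}\operatorname{hm}(\phi_y,\phi_{y'}).$$

*Proof.* Images of weight zero come last and contribute nothing to the right side, so we omit them from all sums. We may assume that some relevant image remains.

Fix $\tau>0$ and put $\pi_y=\min\{1,\tau\phi_y\}$. Let $X$ and $Y$ count the relevant and irrelevant images with $T_y\le\tau$. Their means satisfy $\bar X+\bar Y\le\tau$. Let $X_y$ be the count $X$ with $y$ excluded. By Jensen's inequality in $Y$, the expected precision at $y\in N$, given $T_y=\tau$, is

$$h_y=\mathbb E\frac{1+X_y}{1+X_y+Y}\ge1-\bar Yg_y,\qquad g_y=\mathbb E\frac1{1+X_y+\bar Y}.$$

Suppose that $\bar Y>0$, and let $\bar g=\sum_{y\in N}\pi_yg_y/\bar X$. Since $X\le1+X_y$ for every $y$,

$$1=\mathbb E\frac{X+\bar Y}{X+\bar Y}=\sum_{y\in N}\pi_yg_y+\bar Y\,\mathbb E\frac1{X+\bar Y}\ge(\bar X+\bar Y)\bar g .$$

Let $I=\{y\in N:\pi_y<1\}$. For $y'\in N\setminus I$ and any $y\in N$, we have $X_{y'}=X-1\le X_y$, so $g_{y'}\ge g_y$. The $\pi$-weighted mean of $g_y$ over $I$ is thus at most $\bar g$. On $I$, the weights $\pi_y$ are proportional to $\phi_y$. Hence

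$$\sum_{y\in I}\phi_yh_y\ge\frac{\bar X}{\bar X+\bar Y}\sum_{y\in I}\phi_y\ge\frac{\bar X}{\tau}\sum_{y\in I}\phi_y .$$

This also holds when $\bar Y=0$, because then $h_y=1$.

The variable $T_y$ has density $\phi_y$ on $(0,1/\phi_y)$. Integrating over $\tau$ gives

$$d\,\mathbb E\,\mathrm{AP}\ge\sum_{y,y'\in N}\phi_y\int_0^{1/\phi_y}\min\{1/\tau,\phi_{y'}\}\,d\tau .$$

A diagonal term equals $\phi_y$. For two distinct images with weights $a$ and $ka$, where $k\ge1$, the two ordered terms sum to $a(2+\ln k)$. Since $\ln k\ge2(k-1)/(k+1)$, this is at least $2\operatorname{hm}(a,ka)$. ∎

Next, fix a common label $\ell(x,y)$ for every similar pair. For each nonempty class put $a_\ell=\sum_{z\in C_\ell}1/d_z$. Draw $x$ uniformly, and then draw $y,y'$ independently and uniformly from $N(x)$. We have

$$\Pr[\ell(x,y)=\ell]\le\frac1n\sum_{x\in C_\ell}\frac{|C_\ell|}{d_x}=\frac{|C_\ell|a_\ell}{n}. \tag{3}$$

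The variable $\rho=\frac12\big(1/a_{\ell(x,y)}+1/a_{\ell(x,y')}\big)$ therefore satisfies $\mathbb E\rho\le\sum_\ell|C_\ell|/n\le r$. Lemma B.1 gives

$$\mathbb E\,\mathrm{MAP}\ge\mathbb E\operatorname{hm}\big(d_x\phi_x(y),\,d_x\phi_x(y')\big). \tag{4}$$

If $\Phi=[n]$, then $k_x=d_x$, and (2) gives $d_x\phi_x(y)\ge a_{\ell(x,y)}$. Thus $\mathbb E\,\mathrm{MAP}\ge\mathbb E[1/\rho]\ge1/r$.

Finally, consider a sampled transfer set, and define

$$\hat a_\ell=\frac nt\sum_{j:\ z_j\in C_\ell}\frac1{d_{z_j}}.$$

Its mean is $a_\ell$. Since $d_z\ge|C_\ell|$ on $C_\ell$, its variance is at most $na_\ell/(t|C_\ell|)$. Chebyshev's inequality and (3) yield

$$\Pr\big[\hat a_{\ell(x,y)}<(1-\varepsilon)a_{\ell(x,y)}\big]\le\frac{L}{\varepsilon^2t}\le\varepsilon .$$

Also $\sum_x1/d_x\le\sum_\ell a_\ell\le L$, so Chebyshev's inequality gives

$$\Pr\big[k_x>(1+\varepsilon)td_x/n\big]\le\frac1{\varepsilon^2t}\sum_x\frac1{d_x}\le\varepsilon .$$

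Let $\mathcal G$ be the event that none of these deviations occurs for $x$, $(x,y)$, or $(x,y')$. Then $\Pr[\mathcal G]\ge1-3\varepsilon$. On $\mathcal G$, the harmonic mean in (4) is at least $\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1\rho$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{MAP}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\Pr[\mathcal G]^2}{\mathbb E\rho}\ge\frac{1-8\varepsilon}{r}.\qquad∎$$

## C PROOF OF THEOREM 3.4

Let $\mu$ be the uniform probability measure on $[n]$, and put $p(x)=\mu(N(x))$. The *mass* of a set of ordered pairs is its $\mu\times\mu$ measure. Set $\alpha=\varepsilon_0L^{-1/3}$, where $\varepsilon_0$ is a small absolute constant.

We define five nonnegative scores $s_0,\dots,s_4$, each satisfying $\int s_i(x,y)\,d\mu(y)\le1$ for every $x$. The method ranks by decreasing $s=s_0+\dots+s_4$. Scores are zero wherever they are not explicitly defined. We assume that $\mathrm{MAP}<\alpha/10$ and derive a contradiction.

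**Step 1: Few similar pairs have a high score.** Suppose that $s(x,\cdot)\ge\vartheta>0$ on $Y_x\subseteq N(x)$. Every member of $Y_x$ has rank at most $5n/\vartheta$, so the $i$th member has precision at least $i\vartheta/(5n)$. Thus $\mathrm{AP}(x)\ge\vartheta\mu(Y_x)^2/(10p(x))$, and

$$\vartheta\int\frac{\mu(Y_x)^2}{p(x)}\,d\mu(x)<\alpha. \tag{5}$$

Take $s_0=1$. Then (5) gives $\int p\,d\mu<\alpha$, so more than half of the images have $p(x)\le2\alpha$. Since $\sum_{j\ge0}1/(2(j+1)(j+2))=1/2$, there is a least $j\ge0$ such that, with $p_0=2^{-j}\alpha$,

$$D=\{x:p_0<p(x)\le2p_0\}\quad\text{satisfies}\quad\delta:=\mu(D)\ge\frac1{2(j+1)(j+2)}. \tag{6}$$

On inputs with no such $j$, the method uses only $s_0$.

Consider a set of similar pairs of mass $e$, all with score at least $\vartheta$ and first coordinate in a nonempty set $B\subseteq D$. Applying Cauchy–Schwarz to (5) gives

$$\vartheta e^2<2p_0\alpha\,\mu(B). \tag{7}$$

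We use the parameters

$$\theta=\frac{32\alpha}{\delta p_0},\qquad\sigma=\alpha\sqrt\theta,\qquad\Delta=\frac{2^{21}p_0^2\alpha^2L}{\delta^3}.$$

**Step 2: Images with large neighborhoods.** Let $H=\{y:p(y)>\sigma\}$. If $H$ is nonempty, set $s_1(x,y)=\mathbf 1[y\in H]/\mu(H)$. Apply (5) with $Y_x=N(x)\cap H$. By Cauchy–Schwarz and the symmetry of similarity,

$$\alpha>\frac{\big(\int_Hp\,d\mu\big)^2}{\mu(H)\int p\,d\mu}>\frac{\mu(H)\sigma^2}{\alpha}.$$

Hence $\mu(H)<1/\theta$, and $s_1(x,y)>\theta$ whenever $y\in H$. We also define

$$s_2(x,y)=\frac1{p(x)}\int_{N(x)\cap N(y)}\frac{d\mu(z)}{p(z)},$$

whose integral over $y$ is $1$.

**Step 3: A large subset of $D$ with small internal neighborhoods.** Let $k\ge0$ be least with $2^k\Delta\ge1$. Put $\Delta_i=2^i\Delta$ and $Z_k=D$. For $i=k,\dots,1$, define

$$B_i=\{x\in Z_i:\mu(N(x)\cap Z_i)>\Delta_i/2\},\qquad Z_{i-1}=Z_i\setminus B_i .$$

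By induction, $\mu(N(x)\cap Z_i)\le\Delta_i$ for all $x\in Z_i$. For $x\in B_i$, set

$$s_3(x,y)=\mathbf 1[y\in Z_i]\,\frac{\mu(N(x)\cap N(y)\cap Z_i)}{\Delta_i^2}.$$

The bound on internal neighborhoods shows that its integral over $y$ is at most $1$.

Suppose that $\beta_i=\mu(B_i)>0$, and put $\zeta=\sqrt{\beta_i\Delta_i/(4L)}$. The similar pairs in $B_i\times Z_i$ have mass more than $\beta_i\Delta_i/2$. Among these pairs, labels with $\mu(C_\ell\cap Z_i)<\zeta$ cover mass at most $L\zeta^2=\beta_i\Delta_i/4$. Every remaining pair has $s_3\ge\zeta/\Delta_i^2$. Equation (7) therefore gives $\zeta\beta_i<32p_0\alpha$, that is,

$$\beta_i^3<\frac{2^{12}p_0^2\alpha^2L}{\Delta_i}=2^{-9-i}\delta^3 .$$

Since $\sum_{i\ge1}2^{-i/3}<4$, the set $Z=Z_0$ has $\mu(Z)>\delta/2$. Its internal neighborhoods have measure at most $\Delta$, so the score

$$s_4(x,y)=\frac{\mathbf 1[x\in Z]}{\Delta}\int_{N(x)\cap N(y)\cap Z}\frac{d\mu(z)}{p(z)}$$

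also has integral at most $1$.

**Step 4: The method is uncoupled.** Call a set $Q$ of images *visible* if the method can identify both $Q$ and the multiset of columns $\{N(z):z\in Q\}$. The whole database is visible.

If $Q$ is visible, then $\mu(N(z)\cap Q)$ can be read directly from the column $N(z)$. By symmetry, it can also be computed for the image $z$, by counting the columns of $Q$ that contain $z$. Thresholding this quantity thus splits $Q$ into visible sets.

It follows that $D$, $H$, and all $Z_i,B_i$ are visible. Each integral over common neighbors in the scores is a sum over the columns of a visible set that contain both $x$ and $y$. No column's identity is needed.

**Step 5: Counting labels.** The similar pairs with $x\in Z$ have mass more than $\delta p_0/2$. By (7) and the choice of $\theta$, those with $s(x,y)\ge\theta$ have mass less than $\delta p_0/4$.

Take any remaining pair $(x,y)$ and a common label $\ell$. Step 2 gives $y\notin H$. The inequalities $s_2(x,y)<\theta$ and $s_4(x,y)<\theta$ give

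$$\mu(C_\ell\setminus H)<2p_0\sigma\theta,\qquad\mu(C_\ell\cap Z)<2p_0\Delta\theta .$$

Each label therefore covers remaining pairs of mass at most $4p_0^2\sigma\Delta\theta^2$. Hence $\delta p_0/4<4Lp_0^2\sigma\Delta\theta^2$. Substituting the parameters yields

$$2^{j/2}\delta^{13/2}<2^{38}L^2\alpha^6=2^{38}\varepsilon_0^6 .$$

By (6), the left side is at least $\inf_{j\ge0}2^{j/2}\big(2(j+1)(j+2)\big)^{-13/2}$, which is a positive absolute constant. For sufficiently small $\varepsilon_0$ this is a contradiction. The theorem holds with $\kappa=\varepsilon_0/10$. ∎

## D PROOF OF THEOREM 3.5

Put $K=q^3$. In Steps 1 and 2, matrices are indexed by types. Let $A$ be the $0/1$ similarity matrix, so that $S=2A-\mathbf 1\mathbf 1^T$.

**Step 1: The spectrum.** The characters $\chi_a(x)=(-1)^{\operatorname{Tr}(a\cdot x)}$, for $a\in\mathbb F_q^3$, are orthogonal eigenvectors of $A$. The eigenvalue for $a=0$ is $d$. If $a\ne0$ is orthogonal to $i$ members of $O$, summing over the lines through the origin gives the eigenvalue $1+qi-(q+2)$. This equals $-(q+1)$ for $i=0$ and $q-1$ for $i=2$.

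Call $a$ *external* when $i=0$. The number of external vectors is

$$(q-1)\left(q^2+q+1-\binom{q+2}2\right)=\nu .$$

Let $E_0$ and $E_-$ be the orthogonal projections onto the constants and onto the span of the external characters. Define

$$\beta=\frac{2q(q+2)}{\nu+1},\qquad G=(K-\nu\beta)E_0+\beta E_-,\qquad R=S+G,\qquad\tau=2(q+1)-\beta .$$

For $q\ge4$, we have $\beta<8/3$ and $\nu\beta<K$. Direct substitution shows that $R$ has eigenvalue $-\tau$ on the range of $E_0+E_-$ and eigenvalue $2(q-1)$ on its orthogonal complement.

The matrix $G$ has trace $K$ and constant diagonal. Moreover, $2qE_-=(q-1)I+(d-q+1)E_0-A$. With $g=\beta/(2q)\ge2/q^2$, it follows that

$$G_{xy}=\begin{cases}1,&x=y,\\1-(q-2)g,&x,y\text{ dissimilar},\\1-(q-1)g,&x\ne y\text{ similar}.\end{cases} \tag{8}$$

**Step 2: An optimality certificate.** Let $X,Y\in\mathbb R^{K\times c}$ have rows of norm at most $1$. Define the excess loss

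$$\mathcal E(X,Y)=\|XY^T-S\|_F^2-\|R\|_F^2 .$$

Since $\operatorname{tr}(GR)=-\tau K$,

$$\mathcal E(X,Y)=\|XY^T+G\|_F^2+2\tau K-2\operatorname{tr}(X^TRY). \tag{9}$$

Polarization and the spectrum of $R$ give

$$4\operatorname{tr}(X^TRY)\le2(q-1)\|X+Y\|_F^2+\tau\|X-Y\|_F^2\le4\tau K-(4-\beta)\|X+Y\|_F^2 .$$

Therefore

$$\mathcal E(X,Y)\ge\|XY^T+G\|_F^2+\tfrac23\|X+Y\|_F^2. \tag{10}$$

Binary codes nearly attain zero excess. Indeed, $G=\sum_a\pi_a\chi_a\chi_a^T$, where $\pi_a=\beta/K$ for external $a$, $\pi_0=1-\nu\beta/K$, and the other weights vanish. Round the numbers $c\pi_a$ to nonnegative integers $c_a$ with sum $c$ and $|c_a-c\pi_a|<1$. Let $X_*$ contain $c_a$ copies of the column $\chi_a/\sqrt c$. Then $RX_*=-\tau X_*$, so (9) gives

$$\mathcal E(X_*,-X_*)=K^2\sum_a(c_a/c-\pi_a)^2\le K^3/c^2. \tag{11}$$

If $c_q$ divides $c$, this excess is zero, because $c_q\beta/K=(q+2)/2$ is an integer.

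**Step 3: From images to types.** Let $(P,V,W)$ minimize (1). Independently and uniformly, choose one database image, one query, and one transfer image of each type. Divide their rows of $V,P,W$ by $\sqrt c$ to obtain $X,X',Y$, respectively. Put

$$e_1=\mathcal E(X,Y),\qquad e_2=\mathcal E(X',Y),\qquad\epsilon_i=\mathbb E e_i/K^2\ge0 .$$

After division by $c^2$, every entrywise squared error in the first two terms of (1) lies in $[0,4]$. Reweighting one $\eta$-balanced sample to uniform type frequencies changes a mean error by at most $4\eta$. Reweighting both changes it by at most $8\eta$.

Compare the minimizer with the solution that uses $\sqrt cX_*$ for $V$ and $P$, and $-\sqrt cX_*$ for $W$, according to type. The $\gamma$-term of this solution vanishes. By (11),

$$n\epsilon_1+\lambda m\epsilon_2\le(n+\lambda m)\epsilon,\qquad\epsilon=K/c^2+16\eta. \tag{12}$$

Under the assumptions of (a), the same inequality holds with $\epsilon=0$.

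**Step 4: Parts (a) and (b).** In case (a), $e_1=e_2=0$ for every choice of representatives. Equation (10) forces $X=X'=-Y$ and $XX^T=G$. Thus the inner product of a query code and a database code is $cG_{xy}$, where $x,y$ are their types.

By (8), the ranking lists the query's own type, then all dissimilar images, and then the remaining similar images. The own type contributes $1/d$ to AP. In the last block, precision is at most its final value $d/K$. Hence $\mathrm{AP}\le1/d+d/K<2/q$.

For (b), average the coupled loss over representatives in the same way. By (10) and (11), every minimizer has $\mathcal E(X',X)=0$ for every choice. Hence $X'=-X$, so $P$ is binary, and the inner products are $-cG_{xy}$. All similar images of other types now come first, which gives $\mathrm{AP}\ge(d-1)/d$.

**Step 5: Part (c).** Since $m\le n$, Equation (12) gives $\epsilon_1\le(1+\lambda)\epsilon$.

To bound $\epsilon_2$, fix $W$. Let $F_x(v)=\|vW^T-c\widetilde S_x\|^2$, where $\widetilde S_x$ is the row of any image of type $x$, and let $v^*$ minimize $F_x$ over binary vectors. For a query $i$ of type $x$, replacing both $v_i$ and $p_i$ by $v^*$ cannot decrease $J$. Thus

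$$F_x(v_i)+\lambda F_x(p_i)\le(1+\lambda)F_x(v^*).$$

It follows that $F_x(p_i)\le F_x(v^*)\le F_x(v_{i'})$ for every database image $i'$ of type $x$. Averaging over types and reweighting $\Phi$ gives $\epsilon_2\le\epsilon_1+8\eta$. Consequently,

$$\mathbb E(e_1+e_2)\le q^6(3+2\lambda)\epsilon. \tag{13}$$

Finally, let $\hat u_x=\operatorname{sign}(X'_x)/\sqrt c$. For $w=\pm1$ and $p\in[-1,1]$, we have $|\operatorname{sign}(p)+w|\le2|p+w|$, whichever sign is assigned to zero. By (10), for all types $x,y$,

$$|\hat u_x\cdot X_y-G_{xy}|\le2\|X'_x+Y_x\|+|X_y\cdot Y_x+G_{yx}|\le\sqrt{6e_2}+\sqrt{e_1}\le\sqrt{7(e_1+e_2)} .$$

If $e_1+e_2<1/(7q^4)$, every such error is smaller than $g/2$. By (8), each representative query then ranks every dissimilar representative strictly ahead of every similar representative of another type. By (13) and Markov's inequality, this fails with probability at most $7q^{10}(3+2\lambda)\epsilon$.

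For any fixed triple of distinct types, the chosen query and the two chosen database images are independent and uniform within their types. Averaging over the triples of types proves (c). ∎

## REFERENCES

[1] R. W. Ahrens and G. Szekeres. 1969. On a combinatorial generalization of 27 lines associated with a cubic surface. *Journal of the Australian Mathematical Society* 10.

[2] M. Aigner and E. Triesch. 1994. Realizability and uniqueness in graphs. *Discrete Mathematics* 136, 3–20.

[3] S. Borgwardt, M. Carr, C. Chen, W. Ge, S. G. Hartke, Y. Huang, and A. Moon. 2025. Reconstruction of $C_4$-free graphs from the set of closed neighborhoods and digital convexity. arXiv:2510.21195.

[4] R. Calderbank and W. M. Kantor. 1986. The geometry of two-weight codes. *Bulletin of the London Mathematical Society* 18, 97–122.

[5] N. Duffield, C. Lund, and M. Thorup. 2007. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54, 6.

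[6] M. Hall, Jr. 1971. Affine generalized quadrilaterals. In *Studies in Pure Mathematics*. Academic Press.

[7] R. H. Hammack and C. Mullican. 2016. Neighborhood reconstruction and cancellation of graphs. arXiv:1612.02717.

[8] P. D. Hoff. 2007. Modeling homophily and stochastic equivalence in symmetric relational data. In *Advances in Neural Information Processing Systems*.

[9] Q.-Y. Jiang and W.-J. Li. 2018. Asymmetric deep supervised hashing. In *Proceedings of AAAI*. 3342–3349.

[10] I. A. Kovács et al. 2019. Network-based prediction of protein interactions. *Nature Communications* 10, 1240.

[11] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov, and N. Srebro. 2013. The power of asymmetry in binary hashing. arXiv:1311.7662.

[12] E. Ohlsson. 1998. Sequential Poisson sampling. *Journal of Official Statistics* 14, 149–162.

[13] S. E. Payne and J. A. Thas. 2009. *Finite Generalized Quadrangles* (2nd ed.). European Mathematical Society.

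[14] P. Rubin-Delanchy, J. Cape, M. Tang, and C. E. Priebe. 2022. A statistical interpretation of spectral embedding: The generalised random dot product graph. *Journal of the Royal Statistical Society, Series B* 84.

[15] A. Rudvalis. 1971. $(v,k,\lambda)$-graphs and polarities of $(v,k,\lambda)$-designs. *Mathematische Zeitschrift* 120.

[16] J. Shi and D. A. Meyer. 2026. A theoretical perspective on link prediction heuristics. arXiv:2610.25686.

[17] D. Wu, Q. Dai, B. Li, and W. Wang. 2023. Deep uncoupled discrete hashing via similarity matrix decomposition. *ACM Transactions on Multimedia Computing, Communications, and Applications* 19, 1, Article 22.

[18] T. Zhou, L. Lü, and Y.-C. Zhang. 2009. Predicting missing links via local information. *European Physical Journal B* 71, 623–630.
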